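# Sharp Exploration Thresholds for Surrogate-based Optimisation with Convex Interpolants

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how little exploration a distance-based infill rule needs when the cost and its surrogates are smooth and strongly convex. The rule keeps the $k$th sample at distance at least $\gamma_kD_k$ from the earlier ones, where $D_k$ is the fill distance. We consider $n\ge2$ variables, exact function values, exactly solved sub-problems, non-increasing $\gamma_k$, and arbitrary interpolants with fixed convexity and smoothness constants.

Suppose first that each surrogate is stationary at its minimiser, as happens when that minimiser is interior. Then the best sample converges to the optimum for all such problems and all initial designs if and only if $\liminf_k k^{-1/(n-1)}\log(1/\gamma_k)=0$. In the same setting, $\gamma_k=(k+1)^{-p}$ gives error $O(k^{-p})$. A constant $\gamma_k$ equal to a small multiple of $\varepsilon$ needs $\Theta(\log^n(1/\varepsilon))$ evaluations in the worst case to reach error $\varepsilon$, in fixed dimension.

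Without stationarity, the threshold changes. On a polytope with an affinely spanning initial design, schedules of order $k^{-p}$ converge for $0<p<2/(n-1)$, and this range is sharp for $n=2,3$.

*Key words:* Expensive optimisation, surrogate models, infill strategy, convex interpolation, multi-agent systems.

## 1 Introduction

When a cost function is expensive to evaluate, it is common to interpolate the known values and let the interpolant select the next sample [2,3]. Some exploration must be added, since the interpolant may keep returning to the wrong place. Regis and Shoemaker [3] require each new sample to keep a fraction $\gamma_k$ of the fill distance from its predecessors. They prove that the samples are dense if $\limsup_k\gamma_k>0$. For general continuous costs, density is also necessary for convergence [4].

Li, Dong, Liang and Ding [1] bring this rule to networks of agents with smooth strongly convex costs. They observe that such costs admit smooth strongly convex interpolants [5], and they recommend the decaying schedule $\gamma_k=1/(k+1)$ when evaluations are very expensive. Their convergence argument still passes through density, so it uses no convexity and needs a positive lower bound on $\gamma_k$. This leaves a natural question: *if the surrogates are convex interpolants, how fast may the exploration be switched off?*

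The neighbouring theories do not answer it. Rates are known for expected improvement [6] and for randomised $\epsilon$-greedy sampling [7], which are different rules. Model-based trust-region methods have complexity guarantees, including recent ones for Powell-type algorithms [8,9], but they actively control the geometry of the interpolation set. The distance rule has no such control and may sample inside a hyperplane forever. Purely greedy selection has been characterised for finite structured bandits [10], where it fails because of a false model that agrees with the truth at its own optimum. Convex interpolation admits many such models. The difficulty is to count how many well-separated samples they can absorb.

In this work we show that this number is polylogarithmic in the separation, and we find the exact exponent. When the surrogates are stationary at their minimisers, the count has three consequences.

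- The critical schedules are $\exp(-ck^{1/(n-1)})$ (Theorem 3).
- Polynomial schedules converge at their own rate in every dimension. So do geometric schedules with ratio close enough to one (Corollary 1).
- The evaluation count for a small constant $\gamma$ is determined up to a constant factor (Theorem 4).

Active constraints make the threshold polynomial. With a spanning initial design, every schedule of order $1/k$ converges on polygons, while for each $n\ge3$ some schedule of that order stalls on a box (Theorems 5 and 6). To our knowledge, these are the first convergence guarantees for this rule that do not rest on density. They hold for every choice of interpolant within the class. Our constants grow quickly with $n$ and are not optimised.

Section 2 collects the tools and Section 3 states the problem. Section 4 contains the main results, Section 5 gives the example on a box, and Section 6 concludes.

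*Notation:* $\|\cdot\|$ is the Euclidean norm, $B(z,r)$ is a closed ball, and $\mathbf e_i$ is the $i$th unit vector. We write $\gamma_k\asymp k^{-p}$ if $k^p\gamma_k$ lies between two positive constants.

## 2 Preliminaries

### 2.1 Convex Interpolation

Let $\mathcal H_{\alpha,\beta}$ denote the $\alpha$-strongly convex functions with $\beta$-Lipschitz gradient on a given convex set, where $0<\alpha<\beta$. Put $\kappa=\beta/\alpha$. Every $h\in\mathcal H_{\alpha,\beta}$ satisfies

$$\tfrac\alpha2\|a-b\|^2\le h(a)-h(b)-\nabla h(b)^T(a-b)\le\tfrac\beta2\|a-b\|^2. \tag{1}$$

**Lemma 1** ([5, Theorem 4]). *Finitely many triples $(z_i,g_i,t_i)$ are the points, gradients and values of a function in $\mathcal H_{\alpha,\beta}$ on $\mathbb R^n$ if and only if, for all $i,j$,*

$$t_i-t_j-g_j^T(z_i-z_j)\ge\frac\alpha2\|z_i-z_j\|^2+\frac{\|g_i-g_j-\alpha(z_i-z_j)\|^2}{2(\beta-\alpha)}. \tag{2}$$

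### 2.2 Mathematical Background

Throughout, $n\ge2$ and $\Omega\subset\mathbb R^n$ is compact and convex. It has diameter $\Delta$ and contains a ball of radius $\sigma\Delta>0$.

**Lemma 2.**

*(i) For $z\in\Omega$ and $0<r\le\Delta$, the set $\Omega\cap B(z,r)$ contains a ball of radius $\sigma r$.*

*(ii) Let $h,h'\in\mathcal H_{\alpha,\beta}$ have minimisers $y,y'$ over $\Omega$. Then $\alpha\|x-y\|\le\|\nabla h(x)\|$ for $x\in\Omega$, and $\alpha\|y-y'\|\le\|\nabla h(y)-\nabla h'(y)\|$.*

*(iii) Let $M\ge1$, and let $K$ be large enough in terms of $M$ and $d$. Suppose $a_1,\dots,a_Q,b_1,\dots,b_Q\in\mathbb R^d$ have norm at most $M$ and satisfy $a_i^Tb_i\ge1/M$ for all $i$ and $|a_i^Tb_j|\le M/K$ for $i<j$. Then $Q\le d$.*

*Proof:* For (i), shrink $\Omega$ towards $z$ by the factor $r/\Delta$.

For (ii), strong convexity and the optimality of $y$ give $\alpha\|x-y\|^2\le\nabla h(x)^T(x-y)$. Likewise,

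$$\alpha\|y-y'\|^2\le\nabla h'(y)^T(y-y')\le(\nabla h'(y)-\nabla h(y))^T(y-y').$$

For (iii), if $Q>d$ then the matrix $[a_i^Tb_j]_{i,j\le d+1}$ is singular. Every non-identity permutation uses an entry above the diagonal. Hence the determinant is at least $M^{-d-1}-(d+1)!\,M^{2d+1}/K>0$, a contradiction. ■

## 3 Problem Formulation

A group of $N$ agents minimises $f=\sum_if_i$ over $\Omega$ using function values only. The minimiser is $x^*$. The agents share an initial design $x_1,\dots,x_m\in\Omega$. At each step $k>m$, agent $i$ builds a surrogate $\hat f_{i,k}$, and we write $F_k=\sum_i\hat f_{i,k}$. As in [3] and [1, (29)], the next sample is

$$x_k\in\operatorname{argmin}\{F_k(x):x\in\Omega,\ \|x-x_j\|\ge\rho_k\ \text{for all }j<k\}, \tag{3}$$

where

$$\rho_k=\gamma_kD_k,\qquad D_k=\max_{x\in\Omega}\min_{j<k}\|x-x_j\|.$$

A point satisfying the constraints in (3) is called *feasible*. A *run* is any sequence $(F_k,x_k)_{k>m}$ obeying (3), with ties broken arbitrarily. We put

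$$y_k=\operatorname{argmin}_\Omega F_k,\qquad \mathrm{err}_k=\min_{j\le k}\|x_j-x^*\|.$$

**Assumption 1.** The functions $f$ and $F_k$ belong to $\mathcal H_{\alpha,\beta}$ on $\Omega$, and $F_k(x_j)=f(x_j)$ for all $j<k$.

**Assumption 2.** The schedule $\gamma_k\in(0,1]$ is non-increasing.

**Assumption 3.** For all $k>m$, $\nabla F_k(y_k)=0$.

Since $D_k$ is non-increasing, so is $\rho_k$. Dividing all functions by $\beta$ does not change the samples, so we take $\beta=1$ and $\alpha=1/\kappa$ when proving upper bounds. The error $E_k=F_k-f$ then has a 2-Lipschitz gradient.

**Remark 1.** Assumption 1 holds with $\alpha=\sum_i\alpha_i$ and $\beta=\sum_i\beta_i$ if each agent interpolates its own $f_i\in\mathcal H_{\alpha_i,\beta_i}$ within that class. A Gaussian radial basis surrogate is covered only if $F_k$ lies in $\mathcal H_{\alpha,\beta}$.

Assumption 3 holds automatically on a large enough domain. If the design contains $x_1$ and all $x_1+h\mathbf e_i$, then $\|\nabla E_k(x_1)\|\le\sqrt n\beta h$. By Lemma 2(ii), every $y_k$ is interior as soon as $\Omega$ contains a ball about $x_1$ of radius greater than $(\|\nabla f(x_1)\|+\sqrt n\beta h)/\alpha$.

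## 4 Main Results

We first bound the number of separated points that can be near-minimisers of successive interpolants. We then derive convergence rates, show that the bound is sharp, and finally remove Assumption 3 on polytopes.

### 4.1 Counting the Minimisers of Successive Interpolants

**Theorem 1.** *Let $\varphi,G_1,\dots,G_T\in\mathcal H_{1/\kappa,1}$ on a convex subset of $\mathbb R^d$, with $d\ge1$. Let $z_1,\dots,z_T$ be points of that set with mutual distances at most $R$. Suppose that $A\ge1$ and $r_1\ge\dots\ge r_T>0$ satisfy, for all $k$ and all $j<k$,*

$$\|\nabla G_k(z_k)\|\le Ar_k,\qquad\|z_k-z_j\|\ge r_k,\qquad|G_k(z_j)-\varphi(z_j)|\le Ar_k^2. \tag{4}$$

*Put $L=\log(2+R/r_T)$. Then $T\le CL^d$, where $C$ depends only on $d,\kappa,A$. If also $\|\nabla\varphi(z_k)\|\ge\varepsilon>0$ for all $k$, then*

$$T\le C\log(2+R/\varepsilon)\,L^{d-1}.$$

*Proof:* Let $K$ be a large constant. Below, $M$ denotes constants that depend on $\kappa$ and $A$ but not on $K$.

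*Step 1: a tree.* The nodes are sets of indices, and the root is $\{1,\dots,T\}$. Consider a node $S$ with $|S|\ge2$ and last index $l=\max S$. Split $S\setminus\{l\}$ according to the shells

$$2^\nu\le\|z_j-z_l\|<2^{\nu+1},\qquad\nu\in\mathbb Z.$$

Split each shell further by a grid of cubes of diameter $2^\nu/K$. The non-empty pieces are the children of $S$, and each shell yields at most $C$ of them. Every index is the last index of exactly one node, so the tree has $T$ nodes.

Let $w(S)\in S\setminus\{l\}$ index a point nearest to $z_l$, and let $\delta(S)$ be its distance from $z_l$. Then $\delta(S)\ge r_l$ by (4). Call a child *wide* if its shell has $2^\nu\ge K\delta(S)$, and *narrow* otherwise. Each node has at most $C$ narrow children and at most $CL$ wide ones.

*Step 2: estimates along a path.* Take a path $S_1\supset\dots\supset S_{h+1}$ from the root and an index $u\in S_{h+1}$. For $i\le h$, put

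$$z=z_u,\qquad l_i=\max S_i,\qquad s_i=\|z-z_{l_i}\|,\qquad g_i=\nabla G_{l_i}(z).$$

We have $l_1>\dots>l_h>u$, and $s_{i+1}\le s_i/K$ by the size of the cubes. Moreover, $r_{l_i}\le r_{l_j}\le s_j$ for $i\le j$. From (4) and strong convexity,

$$\|g_i\|\le(A+1)s_i,\qquad g_i^T(z-z_{l_i})\ge s_i^2/\kappa-Ar_{l_i}s_i. \tag{5}$$

For any index $v<l_i$, (1) and (4) give

$$|\varphi(z_v)-\varphi(z)-g_i^T(z_v-z)|\le\tfrac12\|z_v-z\|^2+2Ar_{l_i}^2. \tag{6}$$

*Step 3: the depth is at most $2d+1$.* For $2\le j\le h$, apply (6) with $i=j-1$ and $v=l_j$. This gives

$$|\varphi(z_{l_j})-\varphi(z)|\le Ms_{j-1}s_j.$$

For $i\le j-2$, a second use of (6) then gives

$$|g_i^T(z-z_{l_j})|\le Ms_{j-1}s_j\le Ms_is_j/K.$$

If $i<h$, then $r_{l_i}\le s_{i+1}\le s_i/K$, so (5) gives $g_i^T(z-z_{l_i})\ge s_i^2/(2\kappa)$. Lemma 2(iii) therefore applies to $a_i=g_i/s_i$ and $b_i=(z-z_{l_i})/s_i$, taken over odd $i<h$. Hence $\lfloor h/2\rfloor\le d$.

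*Step 4: a path has at most $d$ wide steps.* Call $i$ wide if $S_{i+1}$ is a wide child of $S_i$. For such $i$, put

$$w_i=w(S_i),\qquad a_i=g_i/s_i,\qquad b_i=(z-z_{w_i})/s_i.$$

Since $r_{l_i}\le\|z_{w_i}-z_{l_i}\|\le s_i/K$, we have $\|b_i\|\le2$. By (5),

$$a_i^Tb_i\ge\frac1\kappa-\frac{2A+1}K\ge\frac1{2\kappa}.$$

Taking $v=w_i$ in (6) gives

$$|\varphi(z_{w_i})-\varphi(z)|\le Ms_i^2. \tag{7}$$

If $i<j$ are wide, then $w_j<l_i$. So (6) and (7) give $|g_i^T(z-z_{w_j})|\le Ms_j^2$, and thus $|a_i^Tb_j|\le M/K$. By Lemma 2(iii), at most $d$ steps are wide. Together with Steps 1 and 3, this proves $T\le CL^d$.

*Step 5: a non-zero gradient uses up one direction.* Assume $\|\nabla\varphi(z)\|\ge\varepsilon$. Suppose the path has $d$ wide steps and the first has $s_i\le\varepsilon/K$. Put $a_0=b_0=\nabla\varphi(z)/\|\nabla\varphi(z)\|$. For each wide $j$, (1) and (7) give

$$|a_0^Tb_j|\le Ms_j/\varepsilon\le M/K.$$

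We now have $d+1$ pairs of vectors, contradicting Lemma 2(iii).

Hence, on a path with $d$ wide steps, the first of them uses a shell with $2^\nu>\varepsilon/(2K)$. A node has at most $C\log(2+R/\varepsilon)$ children in such shells. The paths with fewer wide steps number at most $CL^{d-1}$, and the second bound follows. ■

**Remark 2.** Counting how often a model consistent with the past can still be wrong is the idea behind the eluder dimension [11]. The cubes in Step 1 form a Whitney-type decomposition. Tracking the directions in which data determine a derivative is familiar from smooth interpolation [12].

### 4.2 Convergence and Rates

From here on, $C$ and $C_1$ depend only on $n,\kappa,\sigma$ unless stated otherwise. The next lemma shows that a local cover by samples suffices to locate the optimum.

**Lemma 3.** *Let Assumption 1 hold. Suppose $2\rho_k/\sigma\le\Delta$ and no point of $\Omega\cap B(y_k,2\rho_k/\sigma)$ is feasible at step $k$. Then*

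$$\mathrm{err}_{k-1}\le C_1\rho_k,\qquad\|y_l-x^*\|\le C_1\rho_k\quad\text{for all }l\ge k. \tag{8}$$

*Proof:* Write $\rho=\rho_k$. By Lemma 2(i), the infeasible set above contains a ball $B(c,2\rho)$. Fix $l\ge k$ and put $g=\nabla E_l(y_k)$.

If $g\ne0$, choose samples $a,b$ among $x_1,\dots,x_{k-1}$ within distance $\rho$ of the points $c\pm2\rho g/\|g\|$. Then $g^T(a-b)\ge2\rho\|g\|$. Since $E_l(a)=E_l(b)=0$, Taylor's inequality at $y_k$ gives $g^T(a-b)\le2(2/\sigma+1)^2\rho^2$. Thus

$$\|\nabla E_l(y_k)\|\le(2/\sigma+1)^2\rho\quad\text{for all }l\ge k.$$

Applying Lemma 2(ii) to the pairs $(F_k,f)$ and $(F_k,F_l)$ bounds $\|y_k-x^*\|$ and $\|y_l-y_k\|$ by $C\rho$. Finally, $y_k$ is itself within distance $\rho$ of an earlier sample. ■

Under Assumption 3, put $A=2\sqrt\kappa/\sigma$. Call step $k$ *near* if $\|x_k-y_k\|\le A\rho_k$, and *far* otherwise. By (1), every point of $\Omega$ at distance less than $\|x_k-y_k\|/\sqrt\kappa$ from $y_k$ has a smaller surrogate value than $x_k$, and so is infeasible. This gives two facts.

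- Every far step satisfies (8).
- Any finite sequence of near steps satisfies (4), with $z_k=x_k$, $G_k=F_k$, $r_k=\rho_k$ and $\varphi=f$.

**Theorem 2.** *Under Assumptions 1–3, every run satisfies, for all $k>j\ge m$,*

$$\mathrm{err}_k\le\Delta\max\left\{C\gamma_{j+1},\ 2\exp\left(-\frac{k-j}{C\log^{n-1}(2/\gamma_k)}\right)\right\}. \tag{9}$$

*Proof:* Suppose $\mathrm{err}_k>\max\{C_1,1\}\gamma_{j+1}\Delta$. By (8), steps $j+1,\dots,k$ are all near. At their samples, $\|\nabla f\|\ge\mathrm{err}_k/\kappa$ by Lemma 2(ii). Since $D_k\ge\mathrm{err}_k$, we also have $\rho_k\ge\gamma_k^2\Delta$. Theorem 1 with $R=\Delta$ yields

$$k-j\le C\log(2\Delta/\mathrm{err}_k)\log^{n-1}(2/\gamma_k),$$

which rearranges to (9). ■

**Corollary 1.** *Let Assumptions 1 and 3 hold.*

*(a) If $\gamma_k=(k+1)^{-p}$ with $p>0$, then $\mathrm{err}_k=O(k^{-p})$. If $p>1/n$, then also $x_k\to x^*$.*

*(b) There is $\theta_0<1$, depending only on $n,\kappa,\sigma,m$, such that $\gamma_k=\theta^k$ with $\theta_0\le\theta<1$ gives $\mathrm{err}_k\le C\Delta\theta^k$ for all large $k$.*

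*Proof:* We use two bounds on the fill distance:

$$D_l\ge\frac{\sigma\Delta}l,\qquad D_l\ge\frac{\sigma D_j}{2(l-j)}\quad(l>j). \tag{10}$$

The first follows by comparing volumes. For the second, let $z$ attain $D_j$. If $D_l<D_j/2$, then $\Omega\cap B(z,D_j/2)$ is covered by the balls of radius $D_l$ about $x_j,\dots,x_{l-1}$. Now apply Lemma 2(i) and compare volumes again.

(a) The rate is (9) with $j=\lceil k/2\rceil$. By Theorem 1 and (10), only $O(\log^nk)$ of the first $k$ steps are near. So there are infinitely many far steps, and $y_k\to x^*$ by (8). The infeasible region about $y_k$ contains an open ball of radius $\sigma\|x_k-y_k\|/\sqrt\kappa$, which is covered by $k-1$ balls of radius $\rho_k$. Hence $\|x_k-y_k\|\le Ck^{1/n}\rho_k$, which tends to zero if $p>1/n$.

(b) Fix a large integer $T$ and choose $\theta_0$ with $\theta_0^{m+T}\ge1/2$. Suppose steps $j+1,\dots,j+T$ are near, where either $j=m$ or step $j$ is far.

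If $j=m$, then $\rho_{j+T}\ge\sigma\Delta/(2(m+T))$ by (10). If step $j$ is far, these samples lie within $(C_1+A)\rho_j$ of $x^*$ by (8), and $\rho_{j+T}\ge\sigma\rho_j/(4T)$ by (10).

In both cases Theorem 1 gives $T\le C\log^n(C(m+T))$, which is false for large $T$. So any $T$ consecutive steps include a far one, and (8) gives $\mathrm{err}_k\le2C_1\Delta\theta^k$ for $k\ge m+T$. ■

**Remark 3.** Theorem 3 of [1] states that the samples are dense whenever $0<\gamma_k\le1$, but its proof needs $\inf_k\gamma_k>0$. In the setting of Corollary 1(a), the recommended schedule $1/(k+1)$ produces a convergent sequence, which is therefore not dense. The schedule nevertheless finds the optimum, with error $O(1/k)$.

### 4.3 Sharpness of the Exploration Threshold

We now construct runs that contain as many nested clusters as Theorem 1 allows. Place the origin at the centre of a ball of radius $\sigma\Delta$ in $\Omega$, and take $f(x)=\|x\|^2/2$. For a network, split $f$ and each surrogate equally among the agents. Given $q\in(0,1)$, define

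$$\lambda=\frac1q-1,\quad\eta=\frac{\sqrt n}\lambda,\quad\mu=\min\{\eta,\tfrac14\},\quad\tau=\min\{1,\sqrt{\lambda/n}\},\quad a=\frac{\mu\sigma\Delta}{8\sqrt n},$$

$$\alpha_q=1-2\mu,\qquad\beta_q=\alpha_q+\frac{(2\mu+\eta)^2}\mu,\qquad b=\frac{\lambda a\tau^{n-1}}\Delta.$$

Then $f\in\mathcal H_{\alpha_q,\beta_q}$, and $\kappa_q=\beta_q/\alpha_q$ tends to $1$ as $q\to0$. Multiplying all functions by a constant transfers the construction to any class with $\kappa\ge\kappa_q$.

For a tuple $J=(j_1,\dots,j_n)$ of positive integers, put $|J|=\sum_rj_r$. Define the point $P(J)\in\Omega$ by

$$P_1(J)=aq^{j_1},\qquad P_r(J)=\tau q^{j_r}P_{r-1}(J)\quad(2\le r\le n).$$

**Lemma 4.** *Let the initial design lie outside $B(0,\sigma\Delta/2)$. Let $J_1,J_2,\dots$ be a finite or infinite, lexicographically increasing list of tuples with $\gamma_{m+t}\le bq^{|J_t|}$. Then some run satisfying Assumptions 1 and 3, with constants $\alpha_q,\beta_q$, has $x_{m+t}=P(J_t)$ for every $t$ in the list.*

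*Proof:* Fix $t$ and put $\xi=P(J_t)$. Assign a *rank* to each point as follows.

- Design points have rank $1$.
- For $s<t$, the point $P(J_s)$ has rank $r$ if $J_s$ first differs from $J_t$ in position $r$.
- The point $\xi$ has rank $n+1$.

Let $\Pi_r$ keep the first $r$ coordinates and set the others to zero. At a point $z$ of rank $r$, prescribe the value $f(z)$ and the gradient

$$g(z)=z-\Pi_{r-1}\xi.$$

In particular, $g(\xi)=0$. Note that $\Pi_{r-1}z=\Pi_{r-1}\xi$. If $z$ is a constructed point of rank $r\le n$, then also $z_r\ge(1+\lambda)\xi_r$. In this proof, subscripts on $z$, $z'$ and $\xi$ denote coordinates.

Let $z,z'$ have ranks $r,r'$, and put $v=z'-z$. Then

$$f(z')-f(z)-g(z)^Tv=\tfrac12\|v\|^2+X,\qquad X=(\Pi_{r-1}\xi)^Tv,$$

$$g(z')-g(z)=v+Y,\qquad Y=\Pi_{r-1}\xi-\Pi_{r'-1}\xi.$$

We claim that

$$X\ge-\tfrac\mu2\|v\|^2,\qquad\|Y\|\le\eta\|v\|. \tag{11}$$

If $r=r'$, both $X$ and $Y$ vanish. If exactly one of the two points is a design point, then $\|v\|\ge\sigma\Delta/4$ and $\|\xi\|\le\sqrt na\le\mu\|v\|/2$, which gives (11).

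It remains to treat two constructed points with $r\ne r'$. Let $s=\min\{r,r'\}$. Then $\|v\|\ge\lambda\xi_s$ and $\|Y\|\le\sqrt n\,\xi_s\le\eta\|v\|$. If $r<r'$, then $X=0$. If $r'<r$, then

$$X=\sum_{i=r'}^{r-1}\xi_i(z_i'-\xi_i)\ge(\lambda-n\tau^2)\xi_{r'}^2\ge0.$$

This proves (11).

By (11), the left side of (2) is at least $(1-\mu)\|v\|^2/2$. The right side is at most

$$\frac{\alpha_q}2\|v\|^2+\frac{(2\mu+\eta)^2}{2(\beta_q-\alpha_q)}\|v\|^2=\frac{1-\mu}2\|v\|^2.$$

Lemma 1 therefore provides an interpolant $F_{m+t}$ with $\nabla F_{m+t}(\xi)=0$.

Every earlier sample is at distance at least $\lambda\xi_n=b\Delta q^{|J_t|}\ge\rho_{m+t}$ from $\xi$. So $\xi$ is feasible and solves (3). A finite run can be continued with $F_k=f$. ■

**Theorem 3.** *Let Assumption 2 hold, and put*

$$\omega=\liminf_{k\to\infty}k^{-1/(n-1)}\log(1/\gamma_k).$$

*(a) If $\omega=0$, every run satisfying Assumptions 1 and 3 has $\mathrm{err}_k\to0$.*

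*(b) If $\omega>0$, then for all sufficiently large $\kappa$ there are a quadratic cost and a run satisfying Assumptions 1 and 3 with $\inf_k\mathrm{err}_k>0$. Any sufficiently large initial design outside a fixed ball about $x^*$ can be used. The same holds for any given $\kappa>1$ once $\omega$ exceeds a constant depending on $n$ and $\kappa$.*

*Proof:* (a) The samples lie in a compact set and $\|x_k-x_j\|\ge\rho_k$ for $j<k$, so $\rho_k\to0$. If $\inf_k\gamma_k>0$, it follows that $\mathrm{err}_k\le D_k\to0$, as in [3].

Otherwise $\gamma_k\to0$. Fix $j$ and let $k\to\infty$ along a subsequence on which $\log^{n-1}(2/\gamma_k)=o(k)$. Then (9) gives $\lim_k\mathrm{err}_k\le C\Delta\gamma_{j+1}$. Now let $j\to\infty$.

(b) Choose $q$ with $3n\log(1/q)<\omega$. List in lexicographic order all tuples with $j_1=1$ and $j_3,\dots,j_n\le j_2$. The number of tuples with $j_2<i$ is

$$\sum_{l<i}l^{n-2}\ge\frac{(i-1)^{n-1}}{n-1}.$$

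So the $t$th tuple has $j_2\le1+2t^{1/(n-1)}$, and therefore $|J_t|\le3nt^{1/(n-1)}$. By the choice of $q$, for all sufficiently large $m$ and all $t\ge1$,

$$\gamma_{m+t}\le b\,q^{3n(m+t)^{1/(n-1)}}\le b\,q^{|J_t|}.$$

Lemma 4 gives a run with $\mathrm{err}_k\ge aq$ for all $k$, for every $\kappa\ge\kappa_q$. For the last statement, first choose $q$ so that $\kappa_q\le\kappa$. ■

Part (b) is consistent with Corollary 1(b), because the ratio $\theta_0$ there depends on $\kappa$ and $m$.

**Theorem 4.** *Fix $n$, $\sigma$ and $\kappa>1$. There are $c,C>0$ with the following property. Let $\gamma_k\equiv\gamma$ and $C\gamma\le\varepsilon/\Delta\le c$. Among runs satisfying Assumptions 1 and 3, the worst-case number of steps needed to reach $\mathrm{err}_k\le\varepsilon$ is*

$$\Theta\big(\log(\Delta/\varepsilon)\,\log^{n-1}(1/\gamma)\big).$$

*Proof:* The upper bound is (9) with $j=m$. For the lower bound, fix $q$ with $\kappa_q\le\kappa$. List all tuples with $j_1\le T_1$ and $j_2,\dots,j_n\le T_2$, where

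$$T_1=\left\lfloor\frac{\log(\Delta/\varepsilon)}{4\log(1/q)}\right\rfloor,\qquad T_2=\left\lfloor\frac{\log(1/\gamma)}{4n\log(1/q)}\right\rfloor.$$

Each tuple has $q^{|J|}\ge(\varepsilon/\Delta)^{1/4}\gamma^{1/4}\ge\gamma^{1/2}$. So Lemma 4 applies when $c\le b^2$. For small $c$, all $T_1T_2^{n-1}$ constructed samples have norm at least $a(\varepsilon/\Delta)^{1/4}>\varepsilon$, and so do the design points. ■

### 4.4 Active Constraints on Polytopes

Without Assumption 3, a wrong normal derivative can hold the samples on a face of $\Omega$. The next result limits how long this can last.

**Theorem 5.** *Let $\Omega$ be a polytope, let the initial design affinely span $\mathbb R^n$, and let Assumptions 1 and 2 hold. If $\gamma_k\asymp k^{-p}$ with $0<p<2/(n-1)$, then $\mathrm{err}_k\to0$.*

*Proof:* Suppose $\mathrm{err}_k\ge\varepsilon>0$ for all $k$. In this proof, constants may depend on the run.

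Each $E_k$ vanishes on the spanning design and has a 2-Lipschitz gradient. Hence $\nabla E_k$ and $\nabla F_k$ are bounded on $\Omega$, uniformly in $k$. Take a large integer $W$, consider the steps $W<k\le2W$, and put $\rho=\gamma_{W+1}\Delta$. Since $D_k\ge\varepsilon$, these steps have $c\rho\le\rho_k\le\rho$.

*Step 1: $\|x_k-y_k\|\le C\sqrt\rho$.* We have $F_k(x_k)-F_k(y_k)\ge\|x_k-y_k\|^2/(2\kappa)$. On the other hand, $F_k-F_k(y_k)$ is at most a constant times $\rho$ on $\Omega\cap B(y_k,2\rho_k/\sigma)$. If the claim failed with $C$ large, no point of this set would be feasible. Lemma 3 would then give $\varepsilon\le C_1\rho$, which is false for large $W$.

*Step 2: these samples lie in $O(\log^nW)$ balls of radius $C\sqrt\rho$.* Either $y_k$ is feasible, in which case $x_k=y_k$, or it lies within $\rho$ of an earlier sample. In both cases,

$$\|y_k-x^*\|\ge\varepsilon-\rho,\qquad|E_l(y_k)|\le C\rho\quad(l>k). \tag{12}$$

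Fix a face of positive dimension, possibly $\Omega$ itself. Among the $y_k$ in its relative interior, choose a maximal $\sqrt\rho$-separated family. The restriction of $F_k$ to the face is stationary at $y_k$. By (12), the family satisfies (4) on the face with $z_k=y_k$ and $r_k=\sqrt\rho$. By Theorem 1, it has $O(\log^nW)$ members. There are finitely many faces, including the vertices, so the claim follows from Step 1.

*Step 3: each ball holds $O(\rho^{-(n-1)/2})$ of these samples.* Let $x_l$ be the last of them in the ball, and put $g=\nabla E_l(y_l)$. By Lemma 2(ii) and (12), $\|g\|\ge\varepsilon/(2\kappa)$. Every other such sample $x_j$ in the ball has $E_l(x_j)=0$ and $\|x_j-y_l\|\le C\sqrt\rho$. Therefore

$$|E_l(y_l)+g^T(x_j-y_l)|\le C\rho.$$

So these samples lie in a slab of width $O(\rho)$. They are $c\rho$-separated, and comparing volumes gives the claim.

Combining Steps 2 and 3 gives $W\le CW^{p(n-1)/2}\log^nW$, which is impossible for large $W$. ■

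### 4.5 Implementation Structure

Each agent can construct its surrogate privately from function values. It treats the gradients in (2) as unknowns, which gives a convex feasibility problem. When $f_i\in\mathcal H_{\alpha_i,\beta_i}$ on $\mathbb R^n$, the true gradients form a solution. An explicit interpolant is then given in [5, Remark 2].

**Remark 4.** Problem (3) is not convex. Under Assumption 3, Theorem 2, Corollary 1 and Theorem 3(a) remain valid if $x_k$ is instead a feasible point nearest to $y_k$. Their proofs use only that $x_k$ is feasible and that the points of $\Omega$ at distance less than $\|x_k-y_k\|/\sqrt\kappa$ from $y_k$ are not.

The network then needs to solve only the convex problem $\min_\Omega F_k$, for example by the projected dynamics of [1] without the penalty term. The remaining choice involves only $y_k$, $\Omega$ and the common sample set.

## 5 An Example on a Box

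The following example shows that Assumption 3 cannot be dropped from Theorem 3(a). It also shows that the range in Theorem 5 is sharp for $n=2,3$.

**Theorem 6.** *Let $d=\min\{n-1,2\}$ and $p\ge2/d$. There are a box in $\mathbb R^n$, an affinely spanning design, a schedule $\gamma_k\asymp k^{-p}$, and a run satisfying Assumptions 1 and 2 with $\kappa=4$, such that $\mathrm{err}_k\ge1/4$ for all $k$.*

*Proof:* Write $x=(u,w)$ and take $\Omega=[-1,1]^d\times[0,4]^{n-d}$. Call $\{w=0\}$ the *bottom* of the box. Let $\Lambda=\mathbb Z$ if $d=1$. If $d=2$, let $\Lambda$ be the triangular lattice with basis $(1,0)$ and $(1/2,\sqrt3/2)$.

The design consists of the origin, the points $(v/2,0)$ for the basis vectors $v$ of $\Lambda$, and the points $(0,\mathbf e_i)$. Define

$$f=\tfrac12\|u\|^2+\sum_i(2w_i^2-w_i),\qquad F_k=F=\tfrac12\|u\|^2+\tfrac12\sum_i(w_i^2+w_i).$$

Both functions lie in $\mathcal H_{1,4}$, and they agree on the bottom and on the design. The minimiser of $f$ has $u=0$ and all $w_i=1/4$. It therefore suffices to keep every new sample on the bottom.

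While this holds, $D_k$ equals the constant $D=\sqrt{d-7+16(n-d)}$. Indeed, every point of $\Omega$ is within $D$ of $(0,\mathbf e_1)$, and the corner $(1,\dots,1,4,\dots,4)$ is at distance at least $D$ from all samples. Let $\rho_k$ be the largest power of $2$ not exceeding $k^{-p}/8$, and set $\gamma_k=\rho_k/D$.

Write $\rho=\rho_k$, and assume inductively that the bottom samples lie in $\rho\Lambda$. Consider the points of $\rho\Lambda$ with coefficients between $0$ and $k^{1/d}$. There are more than $k$ of them, so one is unsampled. It is feasible and has $F\le2k^{2/d}\rho^2\le\rho/4$.

Every solution $(u,w)$ of (3) therefore has $\|u\|^2\le\rho/2$ and $\|w\|\le\rho/2$. Only the constraints $w\ge0$ and those of the bottom samples can be active. Replacing $w$ by $t\mathbf e_1$, with $t=\|w\|$, preserves feasibility and does not increase $F$.

*We claim that $t=0$.* Suppose $t>0$. Every active sample $v$ then has $\|u-v\|=\sqrt{\rho^2-t^2}\in[\sqrt3\rho/2,\rho)$.

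However, no $d+1$ affinely independent points of $\Lambda$ have circumradius in $[\sqrt3/2,1)$. For $d=1$ this is clear. For $d=2$, the sides would have length $1$ or $\sqrt3$. The lattice triangles with such sides are $(1,1,1)$, $(1,1,\sqrt3)$ and $(\sqrt3,\sqrt3,\sqrt3)$, with circumradii $1/\sqrt3$, $1$ and $1$.

So the active samples lie in an affine hyperplane of $\mathbb R^d$. Rotating $(u,t)$ about this hyperplane preserves the active distances and traces a circle centred at height zero. On this circle, $F$ agrees with an affine function whose $t$-coefficient is $1/2$. Its only local minimum on the circle has negative height, which contradicts optimality. This proves the claim.

Thus $u$ is a nearest point to the origin outside the open balls of radius $\rho$ about the bottom samples, and it lies on the boundary of one of them. If $d=1$, this gives $u\in\rho\Lambda$. If $d=2$, there are three cases.

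- Two circles pass through $u$. Their centres are at distance $\rho$, $\sqrt3\rho$ or $2\rho$, and in each case their common points lie in $\rho\Lambda$.
- Exactly one circle passes through $u$, with centre $v\ne0$. Then $u$ must be the point of that circle nearest the origin. Since $\|v\|\ge\rho$ and $u\ne0$, moving $u$ towards the origin remains feasible and lowers $F$. So this case cannot occur.
- Exactly one circle passes through $u$, with centre $0$. Slide $u$ along it until it meets a lattice point or a second circle. The value of $F$ does not change.

Hence some solution of (3) lies in $\rho\Lambda\times\{0\}$, and we take it as $x_k$. Since $\rho_k\Lambda\subset\rho_{k+1}\Lambda$, the induction continues. ■

## 6 Conclusion

We have determined how much distance-based exploration is needed by smooth strongly convex interpolants under non-increasing schedules. When the surrogates are stationary at their minimisers, the critical schedules are $\exp(-ck^{1/(n-1)})$, and the samples need not be dense. The reason is that each level of nested clustering uses up one direction in which a surrogate gradient can be wrong. On polytopes with active constraints and a spanning design, the critical order is $k^{-2}$ for $n=2$ and $k^{-1}$ for $n=3$. For $n\ge4$ we have shown only that the critical exponent lies between $2/(n-1)$ and $1$. Its exact value, and the case of active curved constraints, remain open.
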